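\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{\textbf{Sharp Summability Estimates for the Method of Cyclic Projections in Hilbert Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $e_k$ be the error after $k$ cycles of projections onto closed subspaces $M_1,\ldots,M_m$ of a real Hilbert space. Reich and Zalas proved that $e_k=\mathcal O(k^{-1/2})$ for starting points in $\sum_{i=1}^m M_i^\perp$. We prove the stronger estimate $\sum_k k^{m/2-1}e_k^m<\infty$, together with its analogues for the average distance and the increment. Conversely, every nonincreasing sequence which satisfies this condition is a lower bound for the errors of such a trajectory. Thus $e_k=o(k^{-1/2})$, and the critical rate along a single trajectory, $k^{-1/2}(\log k)^{-1/m}$, depends on the number of subspaces. We also solve the problem of Reich and Zalas on lower bounds valid for all large $k$: such bounds exist exactly when the spectrum of $\sum_{i=1}^m P_{M_i^\perp}$ has no gaps of power size near zero.
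\end{abstract}

\section{Introduction}

Consider $m\ge 2$ closed linear subspaces $M_1,\ldots,M_m$ of a real Hilbert space $\mathcal H$, with intersection $M$, and write $P_N$ for the orthogonal projection onto a closed subspace $N$. Starting from $y_0\in\mathcal H$, the method of cyclic projections generates the points
\begin{equation}
y_k:=T^ky_0,\qquad\text{where}\quad T:=P_{M_m}\cdots P_{M_1}.
\end{equation}
They converge in norm to $P_My_0$, by the theorems of von Neumann \cite{Neumann} and Halperin \cite{Halperin}. We measure their progress by the error, the average distance and the increment,
\begin{equation}
e_k:=\|y_k-P_My_0\|,\qquad
d_k:=\Big(\frac1m\sum_{i=1}^m d^2(y_k,M_i)\Big)^{1/2},\qquad
s_k:=\|y_k-y_{k-1}\|.
\end{equation}
To treat the three quantities together, we put
\begin{equation}
E_k^-:=\min\{e_k,\ k^{1/2}d_k,\ ks_k\},\qquad E_k^+:=\max\{e_k,\ k^{1/2}d_k,\ ks_k\}.
\end{equation}

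When $\sum_{i=1}^mM_i^\perp$ is closed, the convergence is linear \cite{BBL}. Otherwise it is arbitrarily slow \cite{BDH,DH}, so a rate for $e_k$ requires an assumption on $y_0$. Badea and Seifert \cite{BS} obtained $e_k=o(k^{-\alpha})$ on $X_\alpha:=M\oplus(I-T)^\alpha(\mathcal H)$, $\alpha>0$. Deutsch and Hundal \cite{DH} had earlier drawn attention to the dense subspace
\begin{equation}
Y:=M\oplus\sum_{i=1}^mM_i^\perp ,
\end{equation}
which is defined directly by the $M_i$. For $y_0\in Y$, Borodin and Kopeck\'a \cite{BK} proved a polynomial rate, with exponent $1/2$ when $m=2$. The strongest result on $Y$ known to us is due to Reich and Zalas \cite[Theorem 4.3]{RZ}; its first estimate comes from \cite{BS}.

\begin{theorem}\label{thm:RZ}
For all $y_0\in\mathcal H$, one has $s_k=o(k^{-1})$ and $d_k=o(k^{-1/2})$. For all $y_0\in Y$, one has $E_k^+=\mathcal O(k^{-1/2})$. If $\sum_{i=1}^mM_i^\perp$ is not closed, then none of these five rates can be improved by a factor $k^{-\varepsilon}$ with $\varepsilon>0$.
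\end{theorem}

They also found dense sets of starting points on which the five rates are attained, up to $k^{-\varepsilon}$, for infinitely many $k$ \cite[Theorem 4.5]{RZ}. They asked whether ``infinitely many'' can be replaced by ``all sufficiently large'' \cite[Remark 4.7]{RZ}.

A related line of work bounds the worst case after a prescribed number of cycles; see Evron et al.\ \cite{Evron}, Swartworth et al.\ \cite{Swartworth}, and Yu and Diakonikolas \cite{YD}. There the worst starting point may change with $k$. Here we ask how slowly one fixed trajectory can converge. Our contributions are the following.

\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item For every $y_0\in Y$, we strengthen the boundedness of $k^{1/2}E_k^+$ to
\begin{equation}\label{eq:intro}
\sum_{k=1}^\infty\frac1k\big(k^{1/2}E_k^+\big)^m<\infty .
\end{equation}
All three $\mathcal O$-estimates of Theorem \ref{thm:RZ} become $o$-estimates. Outside a set of indices of logarithmic density zero, they improve by the factor $(\log k)^{-1/m}$.

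\item For every $m$, this is exact. We construct $m$ subspaces such that, for each positive nonincreasing sequence with $\sum_k k^{-1}(k^{1/2}r_k)^m<\infty$, some $y_0\in Y$ satisfies $E_k^-\ge r_k$ for all $k$.

\item Whenever $\sum_{i=1}^mM_i^\perp$ is not closed, the three $o$-estimates cannot be improved by any prescribed factor tending to zero.

\item We answer the question of Reich and Zalas for every family of subspaces. The answer is negative in general. It is positive if and only if the operator $S:=\frac1m\sum_{i=1}^mP_{M_i^\perp}$ satisfies the spectral condition \eqref{eq:nogap}.
\end{enumerate}

Statements \textbf{(C1)} and \textbf{(C2)} are proved in Theorem \ref{thm:main} and Corollary \ref{cor:log}, and the other two in Theorem \ref{thm:lower}.

In Section \ref{sec:product} we split a starting point into pieces, the $j$-th of which survives for about $4^j$ cycles. The pieces are orthogonal in one direction only, with respect to a nonsymmetric form whose principal part has angle at most $\pi/2-\pi/m$. Section \ref{sec:triangular} contains two auxiliary facts about such systems of vectors. The main results are in Section \ref{sec:main}. The Appendix puts the operator bounds of \cite{RZ} in the form we need.

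Throughout, $C$ and $c$ are positive constants which may change from line to line. Unless stated otherwise, they depend only on $m$.

\section{Product Space Decomposition}\label{sec:product}

As in \cite{RZ}, we use the product space of Pierra \cite{Pierra}, or rather its subspace
\[
\mathbf K:=M_1^\perp\times\cdots\times M_m^\perp,\qquad
\langle\mathbf u,\mathbf v\rangle:=\frac1m\sum_{i=1}^m\langle u_i,v_i\rangle .
\]
Define $R\colon\mathcal H\to\mathbf K$ and $\mathbf B\colon\mathbf K\to\mathbf K$ by
\[
Rx:=(P_{M_i^\perp}x)_{i=1}^m,\qquad
\mathbf B\mathbf u:=\big(2P_{M_i^\perp}(u_1+\cdots+u_i)\big)_{i=1}^m .
\]
Then $\|R\|\le1$ and $R^*\mathbf u=\frac1m\sum_iu_i$. Hence $Y=M\oplus R^*(\mathbf K)$, $S=R^*R$ and $d_k=\|Ry_k\|$.

Part (ii) of the next lemma is the classical Gauss--Seidel form of a cycle; see \cite{Natterer,YD}. Part (iii) is a counterpart, for our purposes, of the description of numerical ranges of products of projections in \cite{Swartworth}.

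\begin{lemma}\label{lem:B}
The operator $\mathbf B$ has the following properties.
\begin{enumerate}[(i)]
\item $\|\mathbf B\|\le2m$ and $\langle\mathbf B\mathbf u,\mathbf u\rangle\ge\|\mathbf u\|^2$. In particular, $\mathbf B$ is invertible and $\|\mathbf B^{-1}\|\le1$.
\item $I-T=2mR^*\mathbf B^{-1}R$.
\item There is an operator $\mathbf J=-\mathbf J^*$ on $\mathbf K$ with $\|\mathbf J\|\le\cot(\pi/m)$ such that
\begin{equation}\label{eq:principal}
|\langle(\mathbf B-\mathbf I-\mathbf J)\mathbf u,\mathbf v\rangle|
\le3m\big(\|R^*\mathbf u\|\,\|\mathbf v\|+\|\mathbf u\|\,\|R^*\mathbf v\|\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each coordinate of $\mathbf B\mathbf u$ has norm at most $2\sum_i\|u_i\|\le2m\|\mathbf u\|$. Moreover,
\begin{equation}\label{eq:form}
\langle\mathbf B\mathbf u,\mathbf v\rangle=\frac2m\sum_{l\le i}\langle u_l,v_i\rangle
=\langle\mathbf u,\mathbf v\rangle+\frac1m\sum_{i,l}\big(1+\sgn(i-l)\big)\langle u_l,v_i\rangle ,
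\end{equation}
so that $\langle\mathbf B\mathbf u,\mathbf u\rangle=\|\mathbf u\|^2+m\|R^*\mathbf u\|^2$.

(ii) Let $x_0:=x$, $x_i:=P_{M_i}x_{i-1}$ and $u_i:=x_{i-1}-x_i\in M_i^\perp$. Since $u_1+\cdots+u_i=x-x_i$ and $x_i\in M_i$, we have $\mathbf B\mathbf u=2Rx$. Also $x-Tx=mR^*\mathbf u$.

(iii) Put $\tau_{il}:=\sgn(i-l)-2(i-l)/m$ and define $\mathbf J$ by $\langle\mathbf J\mathbf u,\mathbf v\rangle=\frac1m\sum_{i,l}\tau_{il}\langle u_l,v_i\rangle$. The matrix $\tau$ is skew-symmetric. It is also circulant, because $\tau_{il}=1-2r/m$ when $i-l\equiv r \pmod m$ and $1\le r<m$. Its eigenvalues are therefore the numbers $\sum_{r=1}^{m-1}(1-2r/m)\omega^r$ with $\omega^m=1$. This sum is $0$ for $\omega=1$, and it is $(1+\omega)/(1-\omega)=\ii\cot(\pi n/m)$ for $\omega=e^{2\pi\ii n/m}\neq1$. Thus $\|\mathbf J\|\le\|\tau\|=\cot(\pi/m)$. By \eqref{eq:form},
\[
\langle(\mathbf B-\mathbf I-\mathbf J)\mathbf u,\mathbf v\rangle
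=\Big\langle R^*\mathbf u,\sum_i\Big(1+\frac{2i}m\Big)v_i\Big\rangle-\Big\langle\sum_l\frac{2l}mu_l,R^*\mathbf v\Big\rangle ,
\]
and \eqref{eq:principal} follows.
\end{proof}

Let $\Delta_k:=T^{k-1}-T^k$, so that $s_k=\|\Delta_ky_0\|$. Both $e_k$ and $s_k$ are nonincreasing. The following estimates are consequences of \cite[Lemma 4.1]{RZ}; see the Appendix.

\begin{lemma}\label{lem:known}
For all $k\ge1$ and $x,y_0\in\mathcal H$, we have
\begin{gather}
\|\Delta_k\|\le Ck^{-1},\qquad \|RT^{k-1}\|+\|T^{k-1}R^*\|\le Ck^{-1/2},\label{eq:known}\\
\|\Delta_kx\|\le Ck^{-1/2}\|Rx\|,\qquad\|\Delta_k(I-T)\|\le Ck^{-2},\label{eq:delta}\\
c\,k\,s_{2k}\le E_k^-\le E_k^+\le Ce_{\lfloor k/2\rfloor}.\label{eq:compare}
\end{gather}
\end{lemma}

For $j=0,1,\ldots$, let $\mathbf K_j$ be the spectral subspace of $\mathbf G:=RR^*$ corresponding to $[0,4^{-j}]$. Then $\mathbf K=\mathbf K_0\supset\mathbf K_1\supset\cdots$ and
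\begin{equation}\label{eq:spectral}
\|R^*\mathbf v\|\le2^{-j}\|\mathbf v\|,\qquad\|RR^*\mathbf v\|\le4^{-j}\|\mathbf v\|\qquad(\mathbf v\in\mathbf K_j).
\end{equation}
Given $\mathbf u\in\mathbf K$, the Lax--Milgram lemma provides a unique $\mathbf u_j\in\mathbf K_j$ with $\mathbf B(\mathbf u-\mathbf u_j)\perp\mathbf K_j$. We have $\mathbf u_0=\mathbf u$ and $\|\mathbf u_j\|\le2m\|\mathbf u\|$. We call the vectors
\begin{equation}
\mathbf w_j:=\mathbf u_j-\mathbf u_{j+1}\in\mathbf K_j
\end{equation}
the \emph{pieces} of $\mathbf u$.

\begin{lemma}\label{lem:pieces}
For each $j$, there is $z_j\in\mathcal H$ with $R^*\mathbf w_j=(I-T)z_j$ and $\|z_j\|\le2^{j+1}\|\mathbf w_j\|$. Moreover,
\begin{equation}\label{eq:convolution}
2^n\|T^{4^n}R^*\mathbf u\|\le C\sum_{j=0}^\infty2^{-|n-j|}\|\mathbf w_j\|,\qquad n=0,1,\ldots.
\end{equation}
\end{lemma}

\begin{proof}
The vector $\mathbf B\mathbf w_j$ lies in $\mathbf K_{j+1}^\perp$, and $\mathbf G\ge4^{-j-1}\mathbf I$ on this invariant subspace. Hence $\mathbf B\mathbf w_j=\mathbf G\mathbf v$ for some $\mathbf v$ with $\|R^*\mathbf v\|^2=\langle\mathbf G\mathbf v,\mathbf v\rangle\le4^{j+1}\|\mathbf B\mathbf w_j\|^2$. By Lemma \ref{lem:B}, we may take $z_j:=R^*\mathbf v/(2m)$.

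Now \eqref{eq:spectral} and \eqref{eq:known} give $\|T^kR^*\mathbf w_j\|\le C\min\{2^{-j},2^j/k\}\|\mathbf w_j\|$. Since $R^*\mathbf u_j\to0$ by \eqref{eq:spectral}, we have $R^*\mathbf u=\sum_jR^*\mathbf w_j$. Taking $k=4^n$ and summing over $j$ proves \eqref{eq:convolution}.
\end{proof}

\section{Triangular Systems of Vectors}\label{sec:triangular}

The pieces $\mathbf w_j$ are Galerkin increments for a nonsymmetric form, so the Pythagorean theorem is not available. Substitutes for it go back to the $\ell^p$ estimates for basic sequences in \cite{Gurarii}. For Galerkin methods they are known as quasi-orthogonality; see Feischl \cite{Feischl}, Feischl and Niederkofler \cite{FN}, and Gantumur \cite{Gantumur}, who also constructs increments that are not square summable. The two lemmas below belong to this circle of ideas and serve only as tools. We prove them in full because we need the exact exponent. The use of a rank-one perturbation determinant is borrowed from the theory of Volterra operators \cite{GK}. In this section, $\theta:=\pi/m$.

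\begin{lemma}\label{lem:triangular}
Let $J=-J^*$ be an operator on a real Hilbert space with $\|J\|\le\cot\theta$. If $\langle(I+J)v_l,v_j\rangle=0$ for $1\le l<j\le n$, then
\begin{equation}
\Big(\sum_{j=1}^n\|v_j\|^m\Big)^{1/m}\le\frac{\sqrt2}{\sin\theta}\,\Big\|\sum_{j=1}^nv_j\Big\| .
\end{equation}
\end{lemma}

\begin{proof}
We discard the zero vectors and compress $J$ to the span of the remaining ones. Put $D:=I+J$ and $v:=\sum_jv_j$. The matrix $Z$ with entries $Z_{lj}=\langle Dv_j,v_l\rangle$ is upper triangular with diagonal entries $\|v_j\|^2>0$. Thus the $v_j$ are linearly independent, $v\ne0$, and we may identify their span isometrically with $\mathbb R^n$. If $F$ has columns $v_j$, then $Z=F^\top DF$.

Let $\Omega_{lj}:=1+\sgn(j-l)$. The matrix $\Omega$ is upper triangular with unit diagonal, and $F\Omega F^\top=vv^\top+N$ with $N$ skew-symmetric. Since $(vv^\top+N)D=F(\Omega Z)F^{-1}$, we obtain
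\begin{equation}\label{eq:det}
\det D\cdot\det\big(A(\lambda)-vv^\top\big)=\prod_{j=1}^n(\lambda-\|v_j\|^2),\qquad\text{where } A(\lambda):=\lambda D^{-1}-N .
\end{equation}
The matrix $D$ is normal, with eigenvalues $1+\ii t$, $|t|\le\cot\theta$, whose arguments are at most $\pi/2-\theta$ in modulus. For $\lambda$ in the sector $|\arg\lambda|<\theta$, the Hermitian part of $A(\lambda)$ is therefore positive definite. Hence $h(\lambda):=v^\top A(\lambda)^{-1}v$ is holomorphic with positive real part in this sector, and $\psi:=(1-h)/(1+h)$ satisfies $|\psi|<1$ there. As $\det(A-vv^\top)=(1-h)\det A$, identity \eqref{eq:det} shows that the zeros of $\psi$, counted with multiplicity, are the numbers $\|v_j\|^2$.

For $\lambda>0$ and $x:=A(\lambda)^{-1}v$, we have
\[
\|v\|\,\|x\|\ge h(\lambda)=\lambda\langle D^{-1}x,x\rangle\ge\lambda\sin^2\theta\,\|x\|^2 .
\]
Thus $0<h(\lambda)\le\|v\|^2/(\lambda\sin^2\theta)$. With $\lambda_0:=2\|v\|^2/\sin^2\theta$, it follows that $\psi\ge1/3$ on $[\lambda_0,\infty)$. In particular, $t_j:=(\|v_j\|^2/\lambda_0)^{m/2}\in(0,1)$.

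The function $w\mapsto\psi(\lambda_0w^{2/m})$ maps the right half-plane into the unit disc and vanishes at $t_1,\ldots,t_n$. By the Schwarz lemma, its modulus is at most that of $\prod_j(w-t_j)/(w+t_j)$. At $w=1$ this gives
\[
\frac13\le\prod_{j=1}^n\frac{1-t_j}{1+t_j}\le\exp\Big(-2\sum_{j=1}^nt_j\Big).
\]
Hence $\sum_jt_j\le1$, which is the assertion.
\end{proof}

For the opposite direction we use chords of Kolmogorov's spiral \cite{Kolmogorov}, that is, increments of fractional Brownian motion of index $1/m$ in spectral form. We regard a complex Hilbert space as a real one by taking for $\langle\cdot,\cdot\rangle$ the real part of its inner product.

\begin{lemma}\label{lem:spiral}
Let $\zeta:=e^{2\ii\theta}$ and $a_1,\ldots,a_n>0$. There are vectors $v_1,\ldots,v_n$ in a finite-dimensional complex Hilbert space $\mathcal E$ such that
\begin{equation}\label{eq:spiral}
\|v_j\|=a_j,\qquad\Big\|\sum_{j=1}^nv_j\Big\|^m=\sum_{j=1}^na_j^m,\qquad
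\langle(1-\zeta)v_j,v_l\rangle=0\quad(l<j).
\end{equation}
\end{lemma}

\begin{proof}
For $m=2$, take orthogonal vectors. Let $m\ge3$. There is $c_0>0$ such that $\int_0^\infty(1-e^{-z\xi})\xi^{-1-2/m}\,d\xi=c_0z^{2/m}$ for $\operatorname{Re}z\ge0$. This holds for $z>0$ by scaling, and in general by analytic continuation and continuity. A suitable positive multiple $\mu$ of the measure $\xi^{-1-2/m}d\xi$ thus satisfies
\begin{equation}\label{eq:integral}
\int_0^\infty(1-e^{\ii t\xi})\,d\mu(\xi)=\frac{e^{-\ii\theta}}{2\cos\theta}\,t^{2/m},\qquad t\ge0 .
\end{equation}
Taking real parts, we see that $e^{\ii t\xi}-e^{\ii t'\xi}$ has norm $|t-t'|^{1/m}$ in $L^2(\mu)$.

Put $t_j:=a_1^m+\cdots+a_j^m$, $t_0:=0$ and $v_j(\xi):=e^{\ii t_j\xi}-e^{\ii t_{j-1}\xi}$, and let $\mathcal E$ be the complex span of the $v_j$. The first two identities follow. If $l<j$, then $v_j\overline{v_l}$ is a real linear combination of functions $1-e^{\ii t\xi}$ with $t\ge0$. By \eqref{eq:integral}, its integral lies in $e^{-\ii\theta}\mathbb R$. Multiplying by $1-\zeta=-2\ii e^{\ii\theta}\sin\theta$ gives a purely imaginary number.
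\end{proof}

\section{Trajectories of Cyclic Projections}\label{sec:main}

We need three lemmas. The first one is responsible for the upper bound.

\begin{lemma}\label{lem:lm}
The pieces of any $\mathbf u\in\mathbf K$ satisfy $\big(\sum_{j=0}^\infty\|\mathbf w_j\|^m\big)^{1/m}\le C\|\mathbf u\|$.
\end{lemma}

\begin{proof}
By the Lax--Milgram lemma, there is $\mathbf u_j'\in\mathbf K_j$ with $(\mathbf I+\mathbf J)\mathbf u_j'-\mathbf B\mathbf u\perp\mathbf K_j$ and $\|\mathbf u_j'\|\le2m\|\mathbf u\|$. Put $\mathbf w_j':=\mathbf u_j'-\mathbf u_{j+1}'$. For $l<j$, the vector $(\mathbf I+\mathbf J)\mathbf w_l'$ is orthogonal to $\mathbf K_{l+1}$, which contains $\mathbf w_j'$. Lemma \ref{lem:triangular} gives, for every $n$,
\[
\Big(\sum_{j<n}\|\mathbf w_j'\|^m\Big)^{1/m}\le C\|\mathbf u_0'-\mathbf u_n'\|\le C\|\mathbf u\| .
\]
Next, let $\mathbf v:=\mathbf u_j'-\mathbf u_j\in\mathbf K_j$. Since $\langle(\mathbf I+\mathbf J)\mathbf u_j',\mathbf v\rangle=\langle\mathbf B\mathbf u_j,\mathbf v\rangle$, inequalities \eqref{eq:principal} and \eqref{eq:spectral} yield
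\[
\|\mathbf v\|^2=\langle(\mathbf I+\mathbf J)\mathbf v,\mathbf v\rangle
=\langle(\mathbf B-\mathbf I-\mathbf J)\mathbf u_j,\mathbf v\rangle\le6m\,2^{-j}\|\mathbf u_j\|\,\|\mathbf v\| .
\]
Hence $\|\mathbf w_j-\mathbf w_j'\|\le C2^{-j}\|\mathbf u\|$, and the triangle inequality in $\ell^m$ completes the proof.
\end{proof}

All our lower bounds come from the second lemma. Given $\kappa\ge1$, we call $x\in\mathcal H$ a \emph{$\kappa$-atom of level $j$} if
\begin{equation}
1\le\|x\|\le\kappa,\qquad\|Rx\|\le\kappa2^{-j},\qquad x=(I-T)z\ \text{ with }\ \|z\|\le\kappa4^j .
\end{equation}

\begin{lemma}\label{lem:atoms}
There are $L_0$ and $c>0$, depending only on $m$ and $\kappa$, with the following property. Let $L\ge L_0$ be an integer and let $\Lambda\subset\{L,L+1,\ldots\}$ be a set whose distinct elements differ by at least $L$. For $j\in\Lambda$, let $x_j$ be a $\kappa$-atom of level $j$ and let $b_j>0$. Assume that, on $\Lambda$, the sequence $b_j$ is summable and nonincreasing, and $3^jb_j$ is nondecreasing. Then the trajectory of $y_0:=\sum_{j\in\Lambda}b_jx_j$ satisfies
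\begin{equation}
s_{2k}\ge c\,4^{-j}b_j\qquad\text{whenever } j\in\Lambda\text{ and }1\le k\le4^{j-L}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:known}, there is $A=A(m,\kappa)$ such that
\begin{equation}\label{eq:atomupper}
\|\Delta_kx_j\|\le A\min\{k^{-1/2}2^{-j},\,k^{-2}4^j\},\qquad\|T^kx_j\|\le Ak^{-1}4^j .
\end{equation}
Choose an integer $q\ge1$ with $2^q\ge8A$, and then an integer $L_0>q$ with $8A\,16^q(3/4)^{L_0}\le4^{-q-1}$. Fix $j\in\Lambda$ and put $n:=4^{j-q}$, $n':=4^{j+q}$. By \eqref{eq:atomupper},
\[
\|x_j-T^nx_j\|\le\sum_{k=1}^n\|\Delta_kx_j\|\le2A\,2^{-q}\le\frac14,\qquad\|T^{n'}x_j\|\le A4^{-q}\le\frac14 .
\]
Therefore $\frac12\le\|T^nx_j-T^{n'}x_j\|\le n'\|\Delta_nx_j\|$, that is, $\|\Delta_nx_j\|\ge\frac12\,4^{-q}4^{-j}$.

For the other $l\in\Lambda$, estimate \eqref{eq:atomupper} and the assumptions on the weights give
\[
b_l\|\Delta_nx_l\|\le
\begin{cases}
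A\,2^q\,2^{-(l-j)}\,4^{-j}b_j,&l>j,\\
A\,16^q\,(3/4)^{j-l}\,4^{-j}b_j,&l<j.
\end{cases}
\]
Since $|l-j|\ge L$, these terms add up to at most $8A\,16^q(3/4)^L4^{-j}b_j\le\frac14\,4^{-q}4^{-j}b_j$. Thus $s_n\ge4^{-q-1}4^{-j}b_j$. If $k\le4^{j-L}$, then $2k\le n$ and so $s_{2k}\ge s_n$.
\end{proof}

The third lemma realizes the vectors of Lemma \ref{lem:spiral} by exactly $m$ subspaces. These are arranged as a regular polygon, in the spirit of the extremal examples for the numerical range in \cite{Swartworth}. Placing a nonsymmetric operator between geometric weights is an idea from McIntosh's counterexample to the square root problem \cite{McIntosh}. We write $\|a\|_m$ for the $\ell^m$ norm.

\begin{lemma}\label{lem:model}
There is an integer $L=L(m)\ge2$ with the following property. Let $a=(a_1,\ldots,a_n)$ be positive numbers with $\frac12\le a_{j+1}/a_j\le2$. Then there are $m$ subspaces of a finite-dimensional real Hilbert space and a point $y_0=R^*\mathbf u$ such that $\|\mathbf u\|\le C\|a\|_m$ and
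\begin{equation}\label{eq:model}
s_{2k}\ge c\,8^{-jL}a_j\qquad\text{whenever }1\le j\le n\text{ and }1\le k\le4^{(j-1)L}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma:=1-\cos(2\pi/m)$, $\kappa:=4/\gamma$ and $L:=\max\{L_0,m\}$, where $L_0$ is given by Lemma \ref{lem:atoms}. Let $\mathcal E$, $\zeta$ and $v_j$ be as in Lemma \ref{lem:spiral}. On the real span $X$ of the $v_j$, define $Dx:=P_X((1-\zeta)x)$. Then $\|D\|\le2$, $\langle Dv_j,v_j\rangle=\gamma a_j^2$, and $Dv_j\perp v_l$ for $l<j$. In particular, the $v_j$ form a basis of $X$. Let $g_1,\ldots,g_n$ be its Gram--Schmidt orthonormalization. We have
\begin{equation}\label{eq:supports}
v_j\in\spn\{g_1,\ldots,g_j\},\qquad Dv_j\in\spn\{g_j,\ldots,g_n\},\qquad|\langle Dv_j,g_j\rangle|\ge\gamma a_j ,
\end{equation}
where the last inequality follows from $\gamma a_j^2=\langle Dv_j,g_j\rangle\langle v_j,g_j\rangle$.

\medskip
\emph{The subspaces.} Define operators on $X$ by $\Gamma g_j:=2^{-jL}g_j$ and $\Phi:=(I-\Gamma^2)^{1/2}$. In $\mathcal H:=X\oplus\mathcal E$, let $M_i$ be the range of the isometry
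\[
W_i\colon X\to\mathcal H,\qquad W_ix:=(\Phi x,\ \zeta^{-i}\Gamma x).
\]
Note that $W_0=W_m$. Since $\langle W_{i-1}x,W_ix'\rangle=\langle x,x'\rangle-\langle(1-\zeta)\Gamma x,\Gamma x'\rangle$, the contraction $W_i^*W_{i-1}$ equals $Q:=I-\Gamma D\Gamma$ for every $i$. From $P_{M_i}=W_iW_i^*$ we get $TW_0=W_0Q^m$, and hence
\begin{equation}\label{eq:intertwine}
(I-T)W_0=W_0\,\Gamma D\Gamma\,\Sigma,\qquad\text{where }\Sigma:=I+Q+\cdots+Q^{m-1}.
\end{equation}
As $\|I-Q^r\|\le2r4^{-L}$, we have $\|mI-\Sigma\|\le m(m-1)4^{-L}\le m-1$. Thus $\Sigma$ is invertible and $\|\Sigma^{-1}\|\le1$.

\medskip
\emph{The atoms.} Put $b_{jL}:=\gamma2^{-jL}a_j$ and $x_{jL}:=W_0\Gamma Dv_j/b_{jL}$. By \eqref{eq:supports}, $1\le\|x_{jL}\|\le2/\gamma$. Since $d(W_0x,M_i)\le\|W_0x-W_ix\|\le2\|\Gamma x\|$, we also have
\[
\|Rx_{jL}\|\le2\|\Gamma^2Dv_j\|/b_{jL}\le\kappa2^{-jL}.
\]
By \eqref{eq:intertwine}, $x_{jL}=(I-T)z$ with $z:=W_0\Sigma^{-1}\Gamma^{-1}v_j/b_{jL}$, and $\|z\|\le4^{jL}/\gamma$ by \eqref{eq:supports}. So $x_{jL}$ is a $\kappa$-atom of level $jL$. The ratios $b_{(j+1)L}/b_{jL}$ lie in $[2^{-L-1},2^{-L+1}]\subset[3^{-L},1]$. Lemma \ref{lem:atoms} now gives \eqref{eq:model} for
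\[
y_0:=\sum_{j=1}^nb_{jL}x_{jL}=W_0\Gamma f,\qquad\text{where } f:=D\sum_{j=1}^nv_j .
\]

\emph{The representation of $y_0$.} By \eqref{eq:spiral}, $\|f\|\le2\|a\|_m$. The map $N_ix:=(\Gamma x,-\zeta^{-i}\Phi x)$ is an isometry of $X$ into $M_i^\perp$. Using $\sum_{i=1}^m\zeta^{-i}=0$, we find that
\[
\frac1m\sum_{i=1}^mN_i\Phi^{-1}f-N_m\Gamma^2\Phi^{-1}f=(\Phi\Gamma f,\ \Gamma^2f)=y_0 .
\]
Since $\|\Phi^{-1}\|\le2$, this shows that $y_0=R^*\mathbf u$ with $\|\mathbf u\|\le C\|a\|_m$.
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:main}
Let $m\ge2$.
\begin{enumerate}[(i)]
\item For any closed subspaces $M_1,\ldots,M_m$ and any $y_0=P_My_0+R^*\mathbf u\in Y$, we have
\begin{equation}\label{eq:main}
\sum_{k=1}^\infty\frac1k\Big[(k^{1/2}e_k)^m+(k\,d_k)^m+(k^{3/2}s_k)^m\Big]\le C\|\mathbf u\|^m,
\end{equation}
where $C$ depends only on $m$. Moreover,
\begin{equation}\label{eq:littleo}
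e_k=o(k^{-1/2}),\qquad d_k=o(k^{-1}),\qquad s_k=o(k^{-3/2}).
\end{equation}
\item There are closed subspaces $M_1,\ldots,M_m$ of a separable real Hilbert space with the following property. For every positive nonincreasing sequence $(r_k)_{k=1}^\infty$ satisfying
\begin{equation}\label{eq:admissible}
\sum_{k=1}^\infty\frac1k(k^{1/2}r_k)^m<\infty ,
\end{equation}
there is $y_0\in\sum_{i=1}^mM_i^\perp$ such that, for all $k\ge1$,
\begin{equation}
e_k\ge r_k,\qquad d_k\ge k^{-1/2}r_k,\qquad s_k\ge k^{-1}r_k .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $e_k=\|T^kR^*\mathbf u\|$. Estimate \eqref{eq:convolution}, Young's convolution inequality and Lemma \ref{lem:lm} give
\begin{equation}\label{eq:dyadic}
\sum_{n=0}^\infty(2^ne_{4^n})^m\le C\|\mathbf u\|^m .
\end{equation}
If $2\cdot4^n\le k<2\cdot4^{n+1}$, then $k^{1/2}E_k^+\le C2^ne_{4^n}$ by \eqref{eq:compare} and the monotonicity of $e_k$. The sum of $1/k$ over this range is at most $3$. Also $E_1^+\le Ce_0\le C\|\mathbf u\|$. Both \eqref{eq:main} and \eqref{eq:littleo} now follow from \eqref{eq:dyadic}.

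\medskip
(ii) There are countably many finite sequences $a$ of integer powers of $2$ with $\frac12\le a_{j+1}/a_j\le2$. For each of them, take the space and the subspaces from Lemma \ref{lem:model}. Let $\mathcal H$ and $M_1,\ldots,M_m$ be their orthogonal direct sums. The operators $T$ and $R$ act on each summand separately.

Let $(r_k)$ satisfy \eqref{eq:admissible}. Denote by $j(k)$ the least $j\ge1$ with $k\le4^{(j-1)L}$, so that $4^{j(k)L}\le16^Lk$. Put $\alpha_j:=\max\{k^{1/2}r_k\colon j(k)=j\}$. By monotonicity,
\[
(k^{1/2}r_k)^m\le C\sum_{k/2\le l\le k}\frac1l(l^{1/2}r_l)^m .
\]
For fixed $l$, the function $j(k)$ takes at most two values on $l\le k\le2l$. Hence $\alpha\in\ell^m$. We can therefore split the positive integers into consecutive finite intervals $I_1,I_2,\ldots$ such that $\sum_\nu\|\alpha|_{I_\nu}\|_m<\infty$.

For $1\le j\le\max I_\nu$, let $a_j^\nu$ be the least integer power of $2$ which is at least $\sum_{l\in I_\nu}2^{-|j-l|}\alpha_l$. Consecutive values of this sum have ratio in $[\frac12,2]$, and the rounding preserves this property. Moreover, $a_j^\nu\ge\alpha_j$ on $I_\nu$ and $\|a^\nu\|_m\le6\|\alpha|_{I_\nu}\|_m$. The sequences $a^\nu$ have different lengths, so they label different summands. Let $\mathbf u^\nu$ be the corresponding vectors from Lemma \ref{lem:model}. Then $\sum_\nu\|\mathbf u^\nu\|<\infty$, and we put $y_0:=R^*\sum_\nu\mathbf u^\nu$.

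Given $k$, choose $\nu$ with $j:=j(k)\in I_\nu$. The increment of the trajectory is at least that of its $\nu$-th component. Thus \eqref{eq:model} gives
\[
s_{2k}\ge c\,8^{-jL}\alpha_j\ge c\,64^{-L}k^{-1}r_k .
\]
By \eqref{eq:compare}, $E_k^-\ge cr_k$ for all $k$. It remains to replace $y_0$ by $y_0/c$.
\end{proof}

Recall that a set $A$ of positive integers has logarithmic density zero if $\sum_{k\in A,\,k\le n}1/k=o(\log n)$.

\begin{corollary}\label{cor:log}
For every $y_0\in Y$ and $\eta>0$, the inequality
\begin{equation}\label{eq:logupper}
E_k^+\le\frac{\eta}{k^{1/2}(\log k)^{1/m}}
\end{equation}
holds outside a set of indices of logarithmic density zero. On the other hand, for the subspaces of Theorem \ref{thm:main}(ii), there is $y_0\in Y$ with
\begin{equation}\label{eq:loglower}
E_k^-\ge\frac1{k^{1/2}(\log k)^{1/m}\log\log k}\qquad\text{for all }k\ge3 .
\end{equation}
For this point, each of the three series in \eqref{eq:main} diverges if the exponent $m$ is replaced by any $p\in(0,m)$.
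\end{corollary}

\begin{proof}
Let $A$ be the set of $k\ge2$ for which \eqref{eq:logupper} fails. By \eqref{eq:main}, $\sum_{k\in A}1/(k\log k)<\infty$, and Kronecker's lemma gives the first claim. The right-hand side of \eqref{eq:loglower}, extended by $r_1=r_2:=r_3$, is nonincreasing and satisfies \eqref{eq:admissible}. Finally, $\sum_{k\ge3}k^{-1}(\log k)^{-p/m}(\log\log k)^{-p}=\infty$ for $p<m$.
\end{proof}

Theorem \ref{thm:main}(ii) concerns one extremal family. Our last theorem deals with lower bounds for an arbitrary family and settles the problem in \cite[Remark 4.7]{RZ}. The relevant condition on the spectrum of $S$ is the following:
\begin{equation}\label{eq:nogap}
\text{for each }\delta>0,\qquad\sigma(S)\cap[t^{1+\delta},t]\ne\emptyset\quad\text{for all sufficiently small }t>0 .
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that the subspace $\sum_{i=1}^mM_i^\perp$ is not closed.
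\begin{enumerate}[(i)]
\item For every positive sequence $\eta_k\to0$, there is $y_0\in Y$ with $\limsup_{k}\,k^{1/2}E_k^-/\eta_k=\infty$.
\item If \eqref{eq:nogap} holds, then there are dense sets $U\subset\mathcal H$ and $V\subset Y$ such that, for all $\varepsilon>0$,
\[
\lim_{k\to\infty}k^{\varepsilon}E_k^-=\infty\quad(y_0\in U),\qquad
\lim_{k\to\infty}k^{1/2+\varepsilon}E_k^-=\infty\quad(y_0\in V).
\]
\item If \eqref{eq:nogap} fails, then there are $\varepsilon>0$ and an infinite set of indices $k$ along which
\[
k^{1+\varepsilon}s_k+k^{1/2+\varepsilon}d_k\to0\quad\text{for all }y_0\in\mathcal H,\qquad
k^{1/2+\varepsilon}E_k^+\to0\quad\text{for all }y_0\in Y .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal N:=\{j\colon\mathbf K_j\ne\mathbf K_{j+1}\}$. The operators $S=R^*R$ and $\mathbf G=RR^*$ have the same nonzero spectrum. Hence each of the sets $\mathcal N$ and $\{\log_4(1/\lambda)\colon0\ne\lambda\in\sigma(S)\}$ lies within distance $1$ of the other. Since the range of $R^*$ is not closed, the nonzero spectrum accumulates at $0$. Thus $\mathcal N=\{j_1<j_2<\cdots\}$ is infinite, and \eqref{eq:nogap} is equivalent to $j_{\nu+1}/j_\nu\to1$.

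We first construct an atom of each level $j\in\mathcal N$. Take a unit vector $\mathbf u\in\mathbf K_j\cap\mathbf K_{j+1}^\perp$. Its $j$-th piece is $\mathbf w_j=\mathbf u-\mathbf u_{j+1}$. Since $\mathbf K_{j+1}$ reduces $\mathbf G$,
\[
\|R^*\mathbf w_j\|^2=\langle\mathbf G\mathbf u,\mathbf u\rangle+\langle\mathbf G\mathbf u_{j+1},\mathbf u_{j+1}\rangle\ge4^{-j-1}.
\]
Put $\mathbf v_j:=2^{j+1}\mathbf w_j$ and $x_j:=R^*\mathbf v_j$. Then $\|\mathbf v_j\|\le C2^j$. By \eqref{eq:spectral} and Lemma \ref{lem:pieces}, $x_j$ is a $\kappa$-atom of level $j$ with $\kappa:=4(1+2m)$. Let $L:=\max\{L_0,5\}$, with $L_0$ from Lemma \ref{lem:atoms} for this $\kappa$.

\medskip
(i) Let $j\in\mathcal N$, $j\ge L$, and $k:=4^{j-L}$. Lemma \ref{lem:atoms} with $\Lambda=\{j\}$ gives $\|\Delta_{2k}R^*\mathbf v_j\|\ge c4^{-j}$, and hence $\|\Delta_{2k}R^*\|\ge ck^{-3/2}$. The norms of the operators $\eta_k^{-1}k^{3/2}\Delta_{2k}R^*$ are therefore unbounded. The claim follows from the uniform boundedness principle and \eqref{eq:compare}.

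\medskip
(ii) Let $\Lambda:=\{j_{\nu L}\colon\nu\ge2\}$. The ratios of its consecutive elements tend to $1$. For $\rho\in\{0,1\}$, the weights $b_j:=2^{-\rho j}j^{-2}$ satisfy the assumptions of Lemma \ref{lem:atoms}, because $(1+1/j)^2<3/2$ for $j\ge5$. Put $y^\rho:=\sum_{j\in\Lambda}b_jx_j$. For $\rho=1$, the series $\sum_{j\in\Lambda} b_j\mathbf v_j$ converges, so $y^1\in Y$.

Given $k$, let $j$ be the least element of $\Lambda$ with $k\le4^{j-L}$. Then $4^j=k^{1+o(1)}$ as $k\to\infty$. By Lemma \ref{lem:atoms}, the trajectory of $y^\rho$ satisfies
\begin{equation}\label{eq:sustained}
s_{2k}\ge k^{-1-\rho/2-o(1)} .
\end{equation}
The subspace $X_1=M\oplus(I-T)(\mathcal H)$ is contained in $Y$ by Lemma \ref{lem:B}(ii). It is dense in $\mathcal H$, since it contains the points $P_Mx+x-T^nx$, which tend to $x$. By \eqref{eq:delta}, adding an element of $X_1$ to the starting point changes $s_{2k}$ by $\mathcal O(k^{-2})$, and this preserves \eqref{eq:sustained}. In view of \eqref{eq:compare}, we may take $U:=y^0+X_1$ and $V:=y^1+X_1$.

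\medskip
(iii) Now $\limsup_\nu j_{\nu+1}/j_\nu>1$. Taking integers nearest to the midpoints of the long gaps, we find $\beta>0$ and infinitely many $n$ whose distance from $\mathcal N$ is at least $2\beta n$. The pieces of any $\mathbf u\in\mathbf K$ have norm at most $4m\|\mathbf u\|$ and vanish for $j\notin\mathcal N$. For $k=4^n$ with such $n$, estimate \eqref{eq:convolution} therefore gives
\[
\|T^kR^*\|\le Ck^{-1/2-\beta}.
\]
For $y_0\in Y$ and these $k$, we obtain $E_{2k+1}^+\le Ce_k=\mathcal O(k^{-1/2-\beta})$. For arbitrary $y_0\in\mathcal H$, Lemma \ref{lem:B} and \eqref{eq:known} yield
\[
s_{2k+1}=\|T^k(I-T)y_k\|\le2m\|T^kR^*\|\,\|Ry_k\|\le Ck^{-1-\beta}\|y_0\| .
\]
Lemma \ref{lem:B} also shows that $\langle(I-T)x,x\rangle\ge2m\|\mathbf B^{-1}Rx\|^2\ge\|Rx\|^2/(2m)$. Hence $d_{2k+1}^2\le2m\,s_{2k+2}\|y_0\|\le Ck^{-1-\beta}\|y_0\|^2$. The claim follows along the indices $2k+1$, with any $\varepsilon\in(0,\beta/2)$.
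\end{proof}

\begin{remark}
Both alternatives occur already for $m=2$. Let $M_1$ and $M_2$ be direct sums of lines in $\mathbb R^2$ which meet at angles $\varphi_n\downarrow0$. The eigenvalues of $S$ are $(1\pm\cos\varphi_n)/2$. Condition \eqref{eq:nogap} holds for $\varphi_n=2^{-n}$ and fails for $\varphi_n=2^{-2^n}$. Note also that \eqref{eq:nogap} does not depend on the order of the projections.
\end{remark}

\begin{remark}
One might hope to deduce \eqref{eq:littleo} from \cite{BS} through an inclusion $Y\subset X_{1/2}$. This inclusion is false in general for every $m\ge3$. Indeed, the sum $\sum_kk^{2\alpha-1}\|T^{k-1}(I-T)^\alpha x\|^2$ is finite for $\alpha=1$ by \cite[Lemma 5.2]{Crouzeix}. For a power bounded Hilbert space operator with $\|\Delta_k\|=\mathcal O(k^{-1})$, these sums are equivalent for all $\alpha>0$ \cite{ALM}. Applying this to the complexification of $T$, we get $\sum_ke_k^2<\infty$ on $X_{1/2}$. For $m\ge3$, this series diverges at the point of $Y$ given by Corollary \ref{cor:log}.
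\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:known}]
By \cite[Lemma 4.1(i)--(iii)]{RZ}, every family of $m$ closed subspaces of a real Hilbert space satisfies
\[
\|\Delta_k\|=\mathcal O(k^{-1}),\qquad\|P_{M_i^\perp}T^k\|=\mathcal O(k^{-1/2}),\qquad\|T^kP_{M_i^\perp}\|=\mathcal O(k^{-1/2})
\]
for $i=1,\ldots,m$. This gives \eqref{eq:known} with a constant depending on the family. If the best constants were unbounded along a sequence of families of $m$ subspaces, then the orthogonal direct sum of these families would admit no constant at all. So $C$ can be chosen to depend only on $m$.

The first inequality in \eqref{eq:delta} follows from $\Delta_k=2mT^{k-1}R^*\mathbf B^{-1}R$. For the second one, write $\Delta_k(I-T)=\Delta_a\Delta_b$ with $a+b=k+1$ and $a,b\ge k/2$.

We have $s_{2k}\le s_k$ and $s_{2k}=\|\Delta_ky_k\|=\|\Delta_k(y_k-P_My_0)\|$. Hence $s_{2k}\le Ck^{-1/2}d_k$ and $s_{2k}\le Ck^{-1}e_k$, which proves the left-hand inequality in \eqref{eq:compare}. Finally, let $l:=\lfloor k/2\rfloor$ and $x:=y_l-P_My_0$, so that $\|x\|=e_l$. Then $e_k\le\|x\|$, $d_k=\|RT^{k-l}x\|$ and $s_k=\|\Delta_{k-l}x\|$. Since $k-l\ge k/2$, the right-hand inequality follows from \eqref{eq:known}.
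\end{proof}

\end{document}
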